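\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[margin=1.2in]{geometry}

\title{A short proof of the Edgeworth expansion\\ for the Bernoulli weighted mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\renewcommand{\P}[1]{\mathbb{P}\left( #1 \right)}
\renewcommand{\O}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Cauvin's Edgeworth expansion for the Bernoulli weighted mean $\hat\mu=\sum_{i=1}^n Y_iT_i/\sum_{i=1}^n T_i$. The expansion of the ordinary mean of $k$ observations is rewritten with beta integrals in place of the powers $k^{-j/2}$. Averaging over a binomial sample size then multiplies each term by a constant, up to an exponentially small error, and the same identity controls the remainder. No tail bound or expansion of inverse binomial moments is needed. Two examples show that the hypotheses of the original statement require correction. Our proof covers every law of $Y_1$ for which that statement is true.
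\end{abstract}

\section{Introduction and Main Result}

The Central Limit theorem approximates the law of a sample mean by a Gaussian law, and an Edgeworth expansion describes the error term by term. Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, let $\overline Y_k$ be the mean of the first $k$ of them, and put $F_k(x)=\mathbb{P}\big(\sqrt k\,(\overline Y_k-\mu)/\sigma\le x\big)$. For an integer $q\ge2$, the expansion reads
\begin{align}\label{ordinary}
F_k(x)=\Phi(x)+\sum_{j=1}^{q-2}k^{-j/2}p_j(x)\phi(x)+\O\big(k^{-(q-1)/2}\big),
\end{align}
where $\Phi$ and $\phi$ are the standard normal distribution function and density, and the $p_j$ are polynomials. Here and below, all remainders are uniform in $x\in\mathbb R$. The expansion is valid when $Y_1$ has enough moments and satisfies \emph{Cram\'er's condition} $\limsup_{|t|\to\infty}|\mathbb{E}[e^{itY_1}]|<1$; see \cite{Feller,Hall}.

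Suppose now that each observation is kept with probability $p\in(0,1]$. That is, let $T_1,T_2,\dots$ be i.i.d.\ Bernoulli variables with parameter $p$, independent of the $Y_i$, and set
\begin{align*}
N=\sum_{i=1}^nT_i,\qquad \hat\mu=\frac1N\sum_{i=1}^nY_iT_i,\qquad Z_n=\sqrt N\,\frac{\hat\mu-\mu}{\sigma},
\end{align*}
with $\hat\mu=0$ if $N=0$. The Bernoulli weighted mean $\hat\mu$ is, for instance, the average outcome in one arm of an AB test. It is a function of the sample mean of the vectors $(Y_iT_i,T_i)$, which fail Cram\'er's condition because their second coordinate is lattice.

General expansions for functions of sample means with lattice coordinates were obtained by Babu and Singh \cite{BabuSingh}, Babu \cite{Babu}, and Bai and Rao \cite{BaiRao}. For random sample sizes, Bening, Galieva and Korolev \cite{BGK} proved a transfer theorem that takes an expansion of the law of the sample size as an input. The closest work is that of Cauvin \cite{Cauvin}, who treats $Z_n$ directly. After conditioning on $N$, that proof controls the remainder by a Chernoff bound. For the main terms it quotes the full asymptotic expansion of the inverse moments of $N$, which \v{Z}nidari\v{c} \cite{Znidaric} derived from the central moments of the binomial law. Such binomial sums can also be expanded by singularity analysis \cite{Flajolet} or with Bernstein polynomials \cite{CG}.

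In this note, one change of variable in a beta integral replaces both the Chernoff bound and the inverse moment expansion. We prove the following.

\begin{theorem}[Edgeworth expansion for the Bernoulli weighted mean]\label{main}
Let $q\ge2$ be an integer and let $p\in(0,1]$.
\begin{enumerate}
\item[(a)] Whenever the ordinary mean satisfies \eqref{ordinary}, we have
\begin{align}\label{weighted}
\P{Z_n\le x}=\Phi(x)+\sum_{j=1}^{q-2}n^{-j/2}p_j^*(x)\phi(x)+\O\big(n^{-(q-1)/2}\big),
\end{align}
where $p_j^*$ is a linear combination of $p_1,\dots,p_j$ with coefficients depending only on $p$.
\item[(b)] In particular, \eqref{weighted} holds if $Y_1$ satisfies Cram\'er's condition and $\mathbb{E}|Y_1|^{q+1}<\infty$.
\item[(c)] If $Y_1$ satisfies Cram\'er's condition and $\mathbb{E}|Y_1|^{q}<\infty$, then \eqref{weighted} holds with remainder $o(n^{-(q-2)/2})$. For $q=3$, Cram\'er's condition may be replaced here by the assumption that $Y_1$ is non-lattice.
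\end{enumerate}
In (b) and (c), $p_j^*$ has degree at most $3j$ and is determined by $p$ and the first $j+2$ moments of $Y_1$.
\end{theorem}

The hypotheses differ from those of \cite[Theorem 1.1]{Cauvin}, which asserts \eqref{weighted} for all $p>0$ and every non semi-lattice $Y_1$ with $q$ moments. (On the real line, semi-lattice means lattice.) \emph{Read literally, that assertion is false}, for two independent reasons. The non-lattice condition is identified in \cite{Cauvin} with Cram\'er's condition, but is too weak to replace it (Example \ref{ex:atoms}). Also, $q$ moments do not suffice for the stated remainder (Example \ref{ex:tails}). Parts (b) and (c) are the two natural corrections: one keeps the remainder and the other keeps the number of moments.

Part (a) shows that nothing is lost. Its hypothesis \eqref{ordinary} is the case $p=1$ of the original assertion, so it proves that assertion for every $q$ and every law of $Y_1$ for which it is true. The proof in \cite{Cauvin} also uses its assumptions on the law of $Y_1$ only through \eqref{ordinary}.

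The ingredients of our proof are classical. The conditioning on $N$ is the same as in \cite{Cauvin}. For integer exponents, the use of inverse factorials in place of inverse powers of a binomial variable goes back to Stephan \cite{Stephan} (see also Rempa{\l}a \cite{Rempala}), and Chao and Strawderman \cite{CS} computed negative moments by integrating the probability generating function. What we add is to write the whole Edgeworth expansion, remainder included, in inverse factorials of half-integer order, on which binomial averaging acts diagonally.

Section \ref{prelim} recalls the classical expansion of the ordinary mean, introduces the beta integrals, and gives the two examples. Section \ref{sec:proof} proves Theorem \ref{main}.

\section{Preliminary results}\label{prelim}

The proof of part (a) relies on no quoted result. To deduce (b) and (c), we use the textbook theorem of Cram\'er and Esseen for a non-random sample size, which any proof must contain as the case $p=1$. See \cite[Section XVI.4]{Feller}, and \cite[Section 2.2]{Hall} for the polynomials.

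\begin{theorem}[Cram\'er, Esseen]\label{classical}
Let $s\ge2$ be an integer with $\mathbb{E}|Y_1|^s<\infty$. Suppose that $Y_1$ satisfies Cram\'er's condition, or that $s=3$ and $Y_1$ is non-lattice. Then
\begin{align*}
F_k(x)=\Phi(x)+\sum_{j=1}^{s-2}k^{-j/2}p_j(x)\phi(x)+o\big(k^{-(s-2)/2}\big),
\end{align*}
where the polynomial $p_j$ has degree at most $3j-1$ and is determined by the first $j+2$ moments of $Y_1$.
\end{theorem}

The following sequences will take the place of the powers $k^{-a}$. Unlike those powers, they are finite at $k=0$.

\begin{defn}[Inverse factorial]
For real $a>0$ and integer $k\ge0$, let
\begin{align*}
g_a(k)=\frac1{\Gamma(a)}\int_0^1t^{a-1}(1-t)^k\,dt=\frac{k!}{\Gamma(k+1+a)}>0.
\end{align*}
\end{defn}

Their behaviour for large $k$ is a standard form of Stirling's series \cite{TE}. We include the usual proof for completeness.

\begin{lemma}\label{stirling}
There are constants $c_i(a)$, with $c_0(a)=1$, such that for every integer $M\ge1$,
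\begin{align*}
g_a(k)=\sum_{i=0}^{M-1}c_i(a)\,k^{-a-i}+\O\big(k^{-a-M}\big).
\end{align*}
\end{lemma}
\begin{proof}
The substitution $1-t=e^{-s}$ gives
\begin{align*}
g_a(k)=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}h(s)e^{-ks}\,ds,\qquad h(s)=e^{-s}\Big(\frac{1-e^{-s}}{s}\Big)^{a-1}.
\end{align*}
The function $h$ is smooth and bounded on $[0,\infty)$, with $h(0)=1$. Hence $h(s)=\sum_{i<M}h_is^i+\O(s^M)$ on the whole half-line, where the $h_i$ are its Taylor coefficients at $0$. Integrating term by term gives the result, with $c_i(a)=h_i\,\Gamma(a+i)/\Gamma(a)$.
\end{proof}

The next two examples justify the hypotheses of Theorem \ref{main} and are not used in its proof. Both work for every $p\in(0,1]$.

\begin{example}[Non-lattice is not enough]\label{ex:atoms}
Let $Y_1$ be uniform on $\{\pm1,\pm\sqrt2\}$. This law is centred, bounded and non-lattice. The probability that $Y_1+\dots+Y_{2l}=0$ equals the probability that simple random walk on $\mathbb Z^2$ is at the origin at time $2l$, namely $\big(4^{-l}\binom{2l}{l}\big)^2\ge1/(4l)$ for $l\geq 1$. Also $Z_n=0$ when $N=0$. So for even $n$,
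\begin{align*}
\P{Z_n=0}\ge\frac{\P{N\text{ is even}}}{2n}=\frac{1+(1-2p)^n}{4n}\ge\frac1{4n}.
\end{align*}
The distribution function of $Z_n$ is therefore at uniform distance at least $1/(8n)$ from every continuous function, and \eqref{weighted} fails for every $q\ge4$.
\end{example}

\begin{example}[$q$ moments are not enough]\label{ex:tails}
Let $q\ge2$ and $\beta=q+\frac12$, and let $Y_1$ be symmetric with $\P{|Y_1|>y}=y^{-\beta}$ for $y\ge1$. It has $q$ moments, and it satisfies Cram\'er's condition because it has a density. If \eqref{weighted} held, evaluating it at $x=\pm\log n$ would give $\P{|Z_n|>\log n}=\O(n^{-(q-1)/2})$.

On the other hand, independent symmetric variables $X_i$ satisfy $\P{|\sum X_i|>y}\ge\frac12\P{\max|X_i|>y}$ \cite[Section V.5]{Feller}. Take $X_i=Y_iT_i$ and $y=\sigma\sqrt n\log n$. Since $|Z_n|\ge|\sum X_i|/(\sigma\sqrt n)$, for large $n$ we get
\begin{align*}
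\P{|Z_n|>\log n}\ge\frac{1-(1-py^{-\beta})^n}{2}\sim\frac{p\,n^{1/4}}{2(\sigma\log n)^{\beta}}\;n^{-(q-1)/2},
\end{align*}
which is a contradiction.
\end{example}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Recall that $N$ is binomial with parameters $(n,p)$. The proof rests on the following identity.

\begin{lemma}\label{eigen}
For every $a>0$, we have $\E{g_a(N)}=p^{-a}g_a(n)+\O\big((1-p)^n\big)$.
\end{lemma}
\begin{proof}
Since $\E{(1-t)^N}=(1-pt)^n$, the substitution $s=pt$ gives
\begin{align*}
\E{g_a(N)}=\frac1{\Gamma(a)}\int_0^1t^{a-1}(1-pt)^n\,dt=\frac{p^{-a}}{\Gamma(a)}\int_0^ps^{a-1}(1-s)^n\,ds.
\end{align*}
Extending the last integral to $[0,1]$ changes it by at most $(1-p)^n/a$.
\end{proof}

Because $g_a$ is positive, this identity also takes care of remainders.

\begin{lemma}\label{remainder}
Let $a>0$ and let $(r_k)_{k\ge0}$ be nonnegative real numbers. If $r_k=\O(k^{-a})$, then $\E{r_N}=\O(n^{-a})$. The same holds with $o$ in place of $\O$.
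\end{lemma}
\begin{proof}
By Lemma \ref{stirling}, $g_a(k)\sim k^{-a}$. In the first case there is thus a constant $C$ with $r_k\le Cg_a(k)$ for all $k\ge0$, and Lemma \ref{eigen} applies. In the second case, for each $\varepsilon>0$ there is a constant $C_\varepsilon$ with $r_k\le\varepsilon g_a(k)+C_\varepsilon g_{a+1}(k)$ for all $k\ge0$. Lemma \ref{eigen} then gives $\limsup n^a\,\E{r_N}\le\varepsilon p^{-a}$.
\end{proof}

It remains to pass from powers to inverse factorials, average over $N$, and pass back.

\begin{proof}[Proof of Theorem \ref{main}]
Put $F_0(x)=\mathbf 1\{x\ge0\}$. Given $T_1,\dots,T_n$, the retained observations are $N$ independent copies of $Y_1$, so
\begin{align}\label{condition}
\P{Z_n\le x}=\E{F_N(x)}.
\end{align}
Let $b=(q-1)/2$. With $j$ running over $1,\dots,q-2$, form the row vector $\Pi(x)=(p_j(x))_j$, the column vectors $\mathbf u(k)=(k^{-j/2})_j$ and $\mathbf g(k)=(g_{j/2}(k))_j$, and the matrix $D=\operatorname{diag}(p^{-j/2})$. (For $q=2$ these are empty, and the terms containing them are zero.) By Lemma \ref{stirling},
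\begin{align}\label{basis}
\mathbf g(k)=A\,\mathbf u(k)+\O(k^{-b}),
\end{align}
where $A_{j,j+2i}=c_i(j/2)$ for $i\ge0$ and all other entries of $A$ vanish. Thus $A$ is an upper triangular matrix of absolute constants with ones on the diagonal. In particular it is invertible.

Assume \eqref{ordinary}. The entries of $\phi(x)\Pi(x)$ are bounded in $x$, so by \eqref{basis} we can write, for all $k\ge0$,
\begin{align*}
F_k(x)=\Phi(x)+\phi(x)\,\Pi(x)A^{-1}\mathbf g(k)+R_k(x),
\end{align*}
where $r_k=\sup_x|R_k(x)|$ is finite for every $k$ and $r_k=\O(k^{-b})$. Insert this in \eqref{condition}. Lemmas \ref{eigen} and \ref{remainder}, followed by \eqref{basis}, give
\begin{align*}
\P{Z_n\le x}&=\Phi(x)+\phi(x)\,\Pi(x)A^{-1}D\,\mathbf g(n)+\O(n^{-b})\\
&=\Phi(x)+\phi(x)\,\Pi(x)A^{-1}DA\,\mathbf u(n)+\O(n^{-b}).
\end{align*}
This is \eqref{weighted} with
\begin{align}\label{formula}
(p_1^*,\dots,p_{q-2}^*)=(p_1,\dots,p_{q-2})\,A^{-1}DA.
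\end{align}
The matrix $A^{-1}DA$ is upper triangular and depends only on $p$, which proves (a).

For (b), Theorem \ref{classical} with $s=q+1$ yields \eqref{ordinary}, because its last term is $\O(k^{-b})$. For (c), Theorem \ref{classical} with $s=q$ yields $r_k=o(k^{-(q-2)/2})$, and the same computation applies with the second case of Lemma \ref{remainder}. In both cases $p_j^*$ inherits from $p_1,\dots,p_j$ the stated degree bound and dependence on the moments of $Y_1$.
\end{proof}

\begin{remark}
Since $c_1(a)=-a(a+1)/2$, formula \eqref{formula} gives
\begin{align*}
p_1^*=\frac{p_1}{p^{1/2}},\qquad p_2^*=\frac{p_2}{p},\qquad p_3^*=\frac{p_3+\frac38(1-p)\,p_1}{p^{3/2}},\qquad p_4^*=\frac{p_4+(1-p)\,p_2}{p^{2}}.
\end{align*}
These agree with the values obtained from the inverse moment expansion in \cite{Znidaric}.
\end{remark}

\end{document}
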